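# Factorizing Smoothed Moment Tensors of Every Odd Order up to Rank $d^{p/2-\delta}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for latent variable models summarize the moments of the data up to some order $p$ and then factorize them. We study how many factors can be extracted efficiently in this way. For every odd $p\ge3$ and every $\delta>0$, we recover $r\le d^{p/2-\delta}$ vectors in $\mathbb R^d$ from their moment tensors of orders $p-1$ and $p$, in polynomial time and to any precision. The vectors are arbitrary up to an independent random perturbation of relative size $d^{-c}$, where $c=c(p,\delta)>0$. Published algorithms for such inputs stop at $r=O(d^{(p-1)/2})$. The exponent $p/2$ cannot be improved by low-degree polynomial algorithms, even for fully random vectors. As an application, smoothed single topic models with $d^{p/2-\delta}$ topics can be learned in one pass from documents of $p$ words.

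## 1 Introduction

Many latent variable models are learned in two steps. One first summarizes the low-order moments of a data stream, and then factorizes them. After scaling, the moments have the form
$$
\mathcal T=\sum_{i=1}^r a_i^{\otimes p},\qquad \mathcal M=\sum_{i=1}^r \nu_i\,a_i^{\otimes(p-1)}, \tag{1}
$$
where $a_i\in\mathbb R^d$ are the hidden factors and $\nu_i>0$ are unknown weights. Chhaya, Choudhari, Dasgupta and Shit [9] give streaming coresets for the first step. For the second step they use whitening and power iteration [1], which requires $r\le d$. The order $p$ is often dictated by the data: a document of $p$ words reveals no higher moment. So it is a basic question how large $r$ can be for a given $p$.

For even $p$, one can treat $a_i^{\otimes p/2}$ as a vector and $\mathcal T$ as a square matrix, and linear algebra reaches $r=\Theta(d^{p/2})$ [6, 17]. For odd $p=2q+1$, the same kernelization gives a $d^q\times d^{q+1}$ matrix and stops at $r=O(d^{q})$ [4]. This is a factor $\sqrt d$ below the conjectured computational limit $d^{p/2}$ [20]. Published algorithms that gain this factor treat order three, and they rely on the factors being fully random, and hence nearly orthogonal [10, 11, 17].

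We close the gap in the exponent for every odd order, while allowing the factors to be clustered, strongly correlated or concentrated near subspaces.

**Definition 1.1.** Random vectors $a_1,\dots,a_r\in\mathbb R^d$ are *$\rho$-smoothed* if all $dr$ coordinates are independent, $\|\mathbb Ea_i\|\le1$, and each coordinate $g$ of $g_i=a_i-\mathbb Ea_i$ satisfies $\mathbb Eg^2\ge\rho^2/d$ and $\mathbb Ee^{tg}\le e^{t^2/(2d)}$ for all real $t$.

The means are arbitrary and unknown, and so are the laws of the perturbations. The usual example adds $N(0,\rho^2I/d)$ noise to worst-case unit vectors.

**Table 1.** Number of factors recoverable in polynomial time.

| Algorithm | Order | Factors | Rank |
|---|---|---|---|
| Whitening and power iteration [1, 9] | any | linearly independent | $d$ |
| Flattening [4] | odd $p$ | smoothed, $\rho=1/\mathrm{poly}(d)$ | $\Theta(d^{(p-1)/2})$ |
| Robust FOOBI [6, 17] | even $p$ | smoothed, $\rho=1/\mathrm{poly}(d)$ | $\Theta(d^{p/2})$ |
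| Koszul–Young flattening [16] | $3$ | generic | $(2-\epsilon)d$ |
| Sum of squares, spectral [10, 17] | $3$ | random | $d^{3/2}/\mathrm{polylog}\,d$ |
| `Factorize` (Theorem 4.3), given $\mathcal T,\mathcal M$ | **every odd $p$** | smoothed, $\rho\ge d^{-c}$ | $d^{p/2-\delta}$ |

**Our Contributions:**

- We give an algorithm (`Factorize`) that recovers all of $r\le d^{p/2-\delta}$ factors from (1) when they are $d^{-c}$-smoothed (Theorem 4.3). It tolerates inverse polynomial error in the moments. At order five the rank improves from $d^2$ to $d^{2.5-\delta}$, and at order seven from $d^3$ to $d^{3.5-\delta}$.
- We give a rounding procedure (`Extract`) that finds every factor carrying noticeable mass in a sum-of-squares solution, whatever the rest of the solution looks like (Theorem 4.1).
- We give a convex program (`Refine`) that reduces the number of missing and false factors in a list by a power of $d$ (Theorem 4.2).
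- We obtain one-pass learning of $p$-view mixtures and single topic models with $d^{p/2-\delta}$ hidden states (Corollary 6.1).

The result has two restrictions. The exponent $c$ is small, so we do not cover every inverse polynomial $\rho$. We also use $\mathcal M$ along with $\mathcal T$; in the applications it is a marginal of the same data.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the algorithms and their guarantees, which are proved in Section 5. Section 6 gives the application.

## 2 Preliminaries

Fix $p=2q+1\ge3$ and $0<\delta<1/2$, and let $d$ be large. Set
$$
N=d^q,\quad n=d^p,\quad \theta=d^{-\delta},\quad L=d^{1/4-\delta/2},\quad \Lambda=L\sqrt{N/d}.
$$
For $r\le d^{p/2-\delta}$ we have
$$
r\le L^2N=\Lambda^2d,\qquad L\Lambda/\sqrt N=L^2/\sqrt d=\theta,\qquad 1\le L\le\Lambda\le\sqrt N. \tag{2}
$$

We take $\rho=d^{-c}$. The symbols $\lesssim$ and $O(\cdot)$ in Sections 2, 4 and 5 hide a factor $d^{Cc}$, where $C$ depends only on $p$ and $\delta$. This absorbs constants, logarithms and powers of $1/\rho$. Finitely many values of $C$ occur. We choose $c$ last, so that $Cc\le\delta/10$ for all of them.

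Put $k=\lceil200p/\delta\rceil$, $\eta=n^{-80}$ and $\lambda=\theta^{1/4}$. We write $\mathrm{negl}$ for an error of size $O(\theta^k)$ or $\eta$, multiplied by at most $n^{30}$. Such an error is below $n^{-40}$. "W.h.p." means with probability $1-d^{-\omega(1)}$, so polynomially many such events hold together.

The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. A capital letter denotes the matrix with the corresponding columns, such as $V=[v_i]$ or $\Gamma=[\gamma_i]$. For a matrix with $r$ columns let
$$
[\![\Gamma]\!]=\max\{\max_j\|\gamma_j\|,\ \|\Gamma\|/\Lambda\}.
$$

We use the following truncated form of the matrix Bernstein and Chernoff inequalities.

**Theorem 2.1 ([19]).** Let $X_j$ be polynomially many independent random matrices of polynomial size with $\mathbb E\|X_j\|^4\le\mathrm{poly}(d)$. Suppose $\|X_j\|\lesssim b$ w.h.p., where $b\ge1/\mathrm{poly}(d)$.

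1. If $\mathbb EX_j=0$ and $\|\sum\mathbb EX_jX_j^T\|,\|\sum\mathbb EX_j^TX_j\|\lesssim b^2$, then $\|\sum X_j\|\lesssim b$ w.h.p.
2. If $X_j\succeq0$ and $b=1$, then $\sum X_j\lesssim I+\sum\mathbb EX_j$ in the semidefinite order, w.h.p.

**Splitting.** By using pairwise independent bits, a sum $\sum_{j\ne l}$ can be written as four times an average of polynomially many sums $\sum_{j\in I,\,l\notin I}$. To bound its norm w.h.p., it suffices to treat one fixed $I$.

**Sums of squares.** We use axioms $P\ge0$ for scalar polynomials and $\|E\|\le b$ for polynomial matrices. They generate a convex cone $\mathcal K$, spanned by:

- the polynomials $f^2$ and $f^2P$;
- the polynomials $b^2\|w\|^2-\|Ew\|^2$ and $b^2\|w\|^2-\|E^Tw\|^2$, for polynomial vectors $w$.

An inequality between polynomials means that their difference lies in $\mathcal K$. All degrees below are bounded by an even constant $D=D(p,\delta)$.

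For a polynomial vector, $f=O(b)$ means $\|f\|^2\lesssim b^2$. For a polynomial matrix, $E=O(b)$ means $\|Ew\|^2,\|E^Tw\|^2\lesssim b^2\|w\|^2$. We use the following rules freely.

- $O(\cdot)$ behaves as usual under sums, tensor products, inner products and fixed linear maps.
- An inequality can be multiplied by a square.
- $\pm2\langle f,g\rangle\le b\|f\|^2+\|g\|^2/b$.
- For scalar $f$, the bound $f^2\le b^2$ is equivalent to $\pm f\le b$. Indeed, $2b(b\mp f)=(b\mp f)^2+b^2-f^2$ and $2b(b^2-f^2)=(b-f)^2(b+f)+(b+f)^2(b-f)$.

A *pseudo-measure* is a linear functional $\mu$ on polynomials of degree at most $D$ that is nonnegative on the generators of $\mathcal K$ and has $\mu(1)=r$. These are semidefinite constraints of polynomial size. A product $\mu\otimes\dots\otimes\mu$ satisfies the axioms in each copy of the variables, because Kronecker products preserve positive semidefiniteness.

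## 3 Related Work

Smoothed analysis of tensor decomposition was introduced by Bhaskara, Charikar, Moitra and Vijayaraghavan [4], who also asked how far efficient algorithms can go towards the uniqueness threshold [5]. Anari et al. [2] allow more general perturbations, and even orders are treated in [6, 17]. These methods accept any inverse polynomial $\rho$, but for odd $p$ they reach only $O(d^{(p-1)/2})$. Kothari, Moitra and Wein [16] gain a factor of two for generic tensors of order three, and prove that broad classes of flattenings can gain only a constant.

For random factors of order three, rank $d^{3/2}/\mathrm{polylog}\,d$ was reached by Ge and Ma [11] in quasi-polynomial time, building on [3], and by Ma, Shi and Steurer [17] in polynomial time. See [10] for a faster algorithm and [15] for exact recovery. The threshold $d^{p/2}$ at general order is described as folklore in [21]. Wein [20] proves that low-degree polynomials cannot recover the largest factor when $r\ge d^{p/2+\delta}$, even when all lower moments are given. After scaling, his random hypercube instances satisfy Definition 1.1. For constraint satisfaction, an analogous match between smoothed and random instances is due to Guruswami, Kothari and Manohar [14].

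Our proof uses several known ideas. The feature map is the kernelization used in [9], and splitting coordinates into independent blocks appears in [4]. The Cauchy–Schwarz and decoupling argument behind Lemma 5.3 originates in [11]. Rounding pseudo-moments by a random contraction is from [17]. Dual certificates that interpolate values and gradients appear in [7, 15]. We build ours by Gross's golfing scheme [12]. Using a rounding procedure as a separation oracle follows [8].

## 4 Algorithms and Guarantees

Smoothed factors need not be near the maxima of $\mathcal T(x,\dots,x)$. We recognize them in a different way. The perturbation of each factor defines hidden dual vectors, and along these the slices of the tensor are nearly of rank one. Any two such certificates describe either the same vector or nearly biorthogonal vectors. False certificates may exist, and a sequence of convex programs removes them.

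Whenever a constraint of an algorithm is written with $\lesssim$ or $O(\cdot)$, its hidden factor is fixed to be twice the factor with which the analysis shows that the intended solution satisfies it.

### 4.1 `Whiten`

Choose disjoint *blocks* of coordinates: a block $0$, and $\lceil p/\delta\rceil+1$ *groups* $\mathcal G_1,\mathcal G_2,\dots$ of $4k+1$ blocks each. Every block consists of $q$ *sub-blocks* of $\Theta(d)$ coordinates. Write $u^b$ and $u^s$ for the restrictions of $u$ to a block $b$ and a sub-block $s$, and put $u^{\boxtimes b}=\bigotimes_{s\subseteq b}u^s$.

**Algorithm 1: `Whiten`$(\mathcal M)$**

1. For each sub-block $s$, compute $\Sigma_s=I+\Lambda^{-2}\sum_i\nu_i\|a_i^s\|^{2q-2}a_i^s(a_i^s)^T$ by a partial trace of $\mathcal M$. Change coordinates so that the factors become $v_i^s=\Sigma_s^{-1/2}a_i^s$.
2. For each block $b$, compute $\Omega_b=I+L^{-2}\sum_i\nu_i v_i^{\boxtimes b}(v_i^{\boxtimes b})^T$. Define the feature map $\beta^b(u)=\Omega_b^{-1/2}u^{\boxtimes b}$.

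Everything computed for a block depends only on the perturbations inside that block.

For a set $\mathcal B$ of blocks, we restrict vectors to $\mathcal B$ and let $\beta(u)$ be the concatenation of the $\beta^b(u)$, $b\in\mathcal B$. Put $\beta_i=\beta(v_i)$. The three-way tensor
$$
\mathcal R=\sum_i\beta_i\otimes\beta_i\otimes v_i
$$
is a known linear image of $\mathcal T$.

**Definition 4.1.** A triple $(u,x,y)$ of real or polynomial vectors is *certified on $\mathcal B$* if $u,x,y=O(1)$ and
$$
\begin{aligned}
\langle u,x\rangle&=1+O(\theta),&\mathcal R(\cdot,\cdot,x)&=\beta(u)\beta(u)^T+O(\theta),\\
\langle\beta(u),y\rangle&=1+O(\theta),&\mathcal R(y,\cdot,\cdot)&=\beta(u)u^T+O(\theta).
\end{aligned}
$$

Two real certified triples are *equivalent* if $\langle u,x'\rangle>1/2$. Lemma 5.4 shows that this is an equivalence relation. Section 5.1 associates with each factor $i$ a certified triple $(v_i^0,z_i^0,y_i^0)$ on block $0$.

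A *list* is a set of pairwise inequivalent real triples $(\hat u_j,\hat x_j,\hat y_j)$ certified on block $0$. An entry is *true* if it is equivalent to the triple of some factor, and *false* otherwise. The *defect* of a list is the number of false entries plus the number of unrepresented factors.

### 4.2 `Extract`

Let $\mathcal B=\{0\}\cup\mathcal G$ for a group $\mathcal G$. Our variables are $\omega=(u,x,y)$, with $u$ on $\mathcal B$ and $x,y$ supported on block $0$. The axioms say that $\omega$ is certified on $\mathcal B$.

Define the step polynomial
$$
\varphi(t)=\sum_{j\ge k}\binom{2k-1}{j}t^j(1-t)^{2k-1-j}.
$$
Then $t^k$ divides $\varphi$, and $(1-t)^k$ divides $1-\varphi$. The *indicator* of a real triple $(\hat u_j,\hat x_j,\hat y_j)$ is $\chi_j=\varphi(\langle\hat u_j,x\rangle)$. Its *mass* under $\mu$ is $\mu(\chi_j^2)$.

**Algorithm 2: `Extract`$(\mu)$**

1. Let $\mathcal H$ be the space of polynomials in $x$ of degree below $2k$, with inner product $\mu(fg)$, modulo null vectors. Using four copies $\omega,\omega_1,\omega_2,\omega_3$ of the variables, form the symmetric tensor
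$$
\tau(f_1,f_2,f_3)=\mu^{\otimes4}\Big(\prod_{l=1}^3\varphi(\langle u,x_l\rangle)f_l(x_l)\Big).
$$
2. Repeat $d$ times: draw a standard Gaussian $g\in\mathcal H$ and compute an orthonormal eigenbasis of $\tau(g,\cdot,\cdot)$. For each basis vector $f$, form the candidate $\mu(f^2\cdot(u^0,x,y))$.
3. Keep the candidates that are certified on block $0$ and have mass at least $1/3$. Return one from each equivalence class.

**Theorem 4.1.** On the event of Lemma 5.1, for any pseudo-measure $\mu$, the list returned by `Extract` w.h.p. represents every factor of mass at least $1/2$.

### 4.3 `Refine`

For a list entry $j$ and a block $b$, let $\mathcal C_j^b$ be the convex set of $(x,y,\hat v)$ such that $(\hat u_j,x,y)$ is certified on block $0$, $\|\hat v\|\lesssim1$, and
$$
\Big\|\sum_i\langle\beta_i^0,y\rangle\beta_i^0(v_i^b)^T-\beta^0(\hat u_j)\hat v^T\Big\|\lesssim\theta. \tag{3}
$$
For $w\ge0$, let $w\mathcal C_j^b$ be the set obtained by multiplying all constant terms in these constraints by $w$.

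**Algorithm 3: `Refine`$(\mathcal L,\mathcal G)$**

1. For each $b\in\mathcal B$ separately, maximize $\sum_{j\in\mathcal L}w_j$ to within $1/10$, subject to
$$
0\le w_j\le1,\qquad(\bar x_j,\bar y_j,\bar v_j)\in w_j\mathcal C_j^b,\qquad\|\bar X\|,\|\bar V\|\lesssim\Lambda.
$$
Let $J_b=\{j:w_j\ge1/2\}$ and $\hat v_j^b=\bar v_j/w_j$ for $j\in J_b$. When $b=0$, also put $\tilde x_j=\bar x_j/w_j$.
2. Define the cost $\Psi=\sum_{j\in\mathcal L}\chi_j^2\psi_j$, where
$$
\psi_j(u)=\sum_{b:\,j\in J_b}\|u^b-\hat v_j^b\|^2+\lambda\,\mathbf 1[j\in J_0]\,(\langle\tilde x_j,u\rangle-1).
$$
3. Run polynomially many steps of the ellipsoid method over functionals with $\mu(1)=r$. At a center $\mu$, apply the first applicable rule.
   - If $\mu$ is not a pseudo-measure, or $\|\mu(u^{\otimes p})-\sum_iv_i^{\otimes p}\|_F>\eta$, cut with the violated constraint.
   - If `Extract`$(\mu)$ returns an entry of mass above $1+\eta$, cut with the constraint that this mass is at most $1+\eta$.
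   - Otherwise record $\mu$ and its extracted list, and cut off all functionals of larger cost.
4. Return the recorded $\mu$ of least cost, together with its list.

**Theorem 4.2.** Let $\mathcal L$ be a list with at most $4r$ entries and defect $m$, computed without reading any coordinate in $\mathcal G$. W.h.p., `Refine` returns a list of defect $O(\theta m)+\mathrm{negl}$. If $m=0$, then the vectors $\mu(\chi_j^2u)$, $j\in\mathcal L$, equal the factors $v_i$ on $\mathcal B$ up to error $O(n^{-20})$.

### 4.4 `Factorize`

**Algorithm 4: `Factorize`$(\tilde{\mathcal T},\tilde{\mathcal M},r,\epsilon)$**

1. Round the input entries to a randomly shifted grid of inverse polynomial mesh, and run `Whiten`.
2. Starting from the empty list, run `Refine` on $\mathcal G_1,\mathcal G_2,\dots$ in turn.
3. Take the vectors $\mu(\chi_j^2u)$ from the last call. Improve them by Gauss–Newton steps on the unrounded $\tilde{\mathcal T}$, and obtain all coordinates of the factors by least squares.

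**Theorem 4.3.** For every odd $p\ge3$ and $\delta>0$ there are $c,C_1>0$ such that the following holds for large $d$. Let $r\le d^{p/2-\delta}$, let $a_1,\dots,a_r$ be $d^{-c}$-smoothed, and let $\nu_i\in[d^{-c},d^c]$ be fixed. Suppose $\tilde{\mathcal T},\tilde{\mathcal M}$ are any tensors within Frobenius distance $d^{-C_1}$ of those in (1).

Then `Factorize` runs in time polynomial in the input length and $\log(1/\epsilon)$. With probability at least $1-1/d$ it returns vectors that, after a permutation, satisfy
$$
\max_i\|\hat a_i-a_i\|\le\epsilon+d^{C_1}\|\tilde{\mathcal T}-\mathcal T\|_F .
$$
On the same event, the matrix with columns $a_i^{\otimes(p-1)}$ has least singular value at least $d^{-C_1}$.

## 5 Proofs

We take the input to be exact until Section 5.5.

### 5.1 `Whiten`

We first construct the hidden dual vectors. The block index is omitted when it is fixed, and $B=[\beta_i]$.

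**Lemma 5.1.** For each block there are a matrix $H$ and vectors $\xi_i$, determined by the perturbations in that block, with the following properties. The pair $(\xi_i,H\beta_i)$ depends only on $a_i$. Also $\mathbb E\xi_i=0$, $\mathbb E\xi_i\xi_i^T\lesssim I/N$, and $|\langle\xi_i,w\rangle|\lesssim\|w\|/\sqrt N$ w.h.p. for each fixed $w$.

For a matrix $X$, let $\mathcal D(X)$ have columns $D\beta(v_i)^Tx_i$, where $D\beta$ is the derivative of $\beta$. Put $Y=H^T\Xi$ and $Z=\mathcal D(Y)/q$. Then w.h.p.:

(a) $H,v_i,\beta_i,\xi_i,y_i,z_i$ have norm $\lesssim1$. Moreover $\|B\|,\|\Xi\|,\|Y\|\lesssim L$ and $\|V\|,\|Z\|\lesssim\Lambda$.

(b) $\langle y_i,\beta_i\rangle=\langle z_i,v_i\rangle=1+O(d^{-1/2})$. For $j\ne i$, we have $\langle y_j,\beta_i\rangle=O(N^{-1/2})$ and $\langle z_j,v_i\rangle=O(d^{-1/2})$.

(c) For every $X$, column $i$ of $\mathcal D(X)$ has norm $\lesssim\|x_i\|$, and $\|\mathcal D(X)\|\lesssim\sqrt{N/d}\,\|X\|$.

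*Proof.* By the Hanson–Wright inequality [18], $1\lesssim\|a_i^s\|\lesssim1$ w.h.p. The bounds on $v_i,\beta_i,V,B$ then follow from the definitions of $\Sigma_s$ and $\Omega$.

Let $\Pi=\bigotimes_s\Sigma_s$ and
$$
\Theta=\Pi^{1/2}\Omega\,\Pi^{1/2}=\Pi+L^{-2}\sum_i\nu_ia_i^{\boxtimes}(a_i^{\boxtimes})^T,\qquad\bar\Theta=\mathbb E\Theta\succeq I.
$$
Apply Theorem 2.1(2) to each $\Sigma_s$ and to the last sum. Since the $\Sigma_s$ are independent, this gives $\Theta\lesssim\bar\Theta$. Hence $H=\bar\Theta^{-1}\Pi^{1/2}\Omega^{1/2}$ has norm $\lesssim1$. Also $H\beta_i=\bar\Theta^{-1}a_i^{\boxtimes}$ depends only on $a_i$.

By (2), $\operatorname{tr}\bar\Theta\lesssim N$. So Cauchy–Schwarz gives $\varsigma:=\operatorname{tr}(\bar\Theta^{-1})/N\gtrsim1$.

Obtain $\tilde g_i$ from $g_i$ by dividing each coordinate by $d$ times its variance. Then $\mathbb E\,a_i^s(\tilde g_i^s)^T=I/d$. Put $\xi_i=\varsigma^{-1}\tilde g_i^{\boxtimes}$. Applying the subgaussian moment bound in each sub-block in turn shows that the $L_t$ norm of $\langle\xi_i,w\rangle$ is $\lesssim t^{q/2}\|w\|/\sqrt N$ for $t\ge2$. This gives the claims on $\xi_i$. Theorem 2.1(2) gives $\|\Xi\|^2\lesssim1+r/N\lesssim L^2$.

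For (c), fix a unit vector $w$. The vector $D\beta(v_i)w$ is $\Omega^{-1/2}$ applied to a sum of $q$ tensor products of norm $\lesssim1$. This gives the column bound. The product indexed by $s$ has $w^s$ in slot $s$, so it lies in a subspace of dimension at most $N/d$ that does not depend on $i$. If $P_s$ projects onto that subspace, then
$$
\|\mathcal D(X)^Tw\|^2\lesssim\sum_s\|P_s\Omega^{-1/2}X\|_F^2\lesssim(N/d)\|X\|^2 .
$$
This proves (c) and completes (a).

For (b), note that $\langle y_j,\beta_i\rangle=\langle\xi_j,\bar\Theta^{-1}a_i^{\boxtimes}\rangle$. For $j\ne i$ this is $O(N^{-1/2})$ by independence. For $j=i$ it equals
$$
\varsigma^{-1}\operatorname{tr}\Big(\bar\Theta^{-1}\bigotimes_sa_i^s(\tilde g_i^s)^T\Big).
$$
Replace the tensor factors by their means $I/d$, one at a time. The final value is $1$. All factors have nuclear norm $\lesssim1$. So each replacement changes the value by the fluctuation of $(\tilde g_i^s)^TPa_i^s$, where $\|P\|\lesssim1$ and $P$ is independent of sub-block $s$. By Hanson–Wright and the subgaussian bound for the linear part, this fluctuation is $O(d^{-1/2})$.

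Euler's identity gives $\langle z_i,v_i\rangle=\langle y_i,\beta_i\rangle$. For $j\ne i$, the number $q\langle z_j,v_i\rangle$ is a sum over $s$ of terms $\langle\xi_j,\bar\Theta^{-1}w\rangle$, where $w$ is $a_j^{\boxtimes}$ with slot $s$ replaced by $a_i^s$. Such a term is linear in $\tilde g_j^s$, with an independent coefficient vector of norm $\lesssim1$. So it is $O(d^{-1/2})$. ∎

From now on we work on this event. For every $b\in\mathcal B$, **the triple $(v_i,z_i^b,y_i^b)$ is certified on $\mathcal B$**. Indeed, by (a), (b) and (2), the terms $j\ne i$ contribute $O(L^2/\sqrt d)=O(\theta)$ to $\mathcal R(\cdot,\cdot,z_i^b)$, and $O(L\Lambda/\sqrt N)=O(\theta)$ to $\mathcal R(y_i^b,\cdot,\cdot)$. Triples of distinct factors are inequivalent by (b).

The next two lemmas use the randomness of a block against matrices that are independent of it.

**Lemma 5.2.** Let $U=Y^TB$ for one block. Let $W$ be an $r\times r$ matrix independent of that block, whose rows and columns have norm $\lesssim\Lambda$. W.h.p. the off-diagonal part of $U\circ W$ has norm $\lesssim\theta$.

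*Proof.* By splitting, consider rows $j\in I$ and columns $i\notin I$, and condition on the factors outside $I$. The rows
$$
\varrho_j=(W_{ji}\langle\xi_j,H\beta_i\rangle)_{i\notin I}
$$
are independent and centered. We have $\|\varrho_j\|^2\lesssim\Lambda^2/N\le\theta^2$, both w.h.p. and in expectation. Since $\|HB\|\lesssim L$,
$$
\sum_j\mathbb E\varrho_j\varrho_j^T\lesssim\frac{L^2}N\operatorname{diag}\Big(\sum_jW_{ji}^2\Big)\lesssim\theta^2I .
$$
Apply Theorem 2.1(1) to the matrices consisting of one row each. ∎

**Lemma 5.3.** Let $F,\Gamma$ be independent of a block, with $\|f_j\|\lesssim1$, $\|F\|\lesssim L$ and $[\![\Gamma]\!]\lesssim1$. W.h.p., for all polynomial vectors $\alpha,h$,
$$
\Big\|\sum_j\langle f_j,\alpha\rangle\langle\gamma_j,h\rangle\xi_j\Big\|^2\lesssim\sum_j\langle f_j,\alpha\rangle^2\langle\gamma_j,h\rangle^2+\theta\|\alpha\|^2\|h\|^2 .
$$

*Proof.* The diagonal terms of the square give the first sum. The other terms add up to $(\alpha\otimes h)^TQ(h\otimes\alpha)$, where
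$$
Q=\sum_{j\ne l}\langle\xi_j,\xi_l\rangle\,f_j\gamma_j^T\otimes\gamma_lf_l^T .
$$
It suffices to show $\|Q\|\lesssim\theta$.

Split, and condition on the $\xi_l$ with $l\notin I$. We must bound $\sum_{j\in I}X_j$, where
$$
X_j=f_j\gamma_j^T\otimes R_j,\qquad R_j=\sum_{l\notin I}\langle\xi_j,\xi_l\rangle\gamma_lf_l^T .
$$
The $X_j$ are independent and centered, and $\|X_j\|\lesssim\Lambda L/\sqrt N=\theta$ w.h.p.

Theorem 2.1(2), applied to the vectors $\xi_l\otimes f_l$, gives $\|(\Xi^T\Xi)\circ(F^TF)\|\lesssim1+L^2/N\lesssim1$. Likewise $\|(\Xi^T\Xi)\circ(\Gamma^T\Gamma)\|\lesssim1+\Lambda^2/N\lesssim1$. With columns restricted to the complement of $I$, we get
$$
\mathbb ER_jR_j^T\lesssim N^{-1}\Gamma\big[(\Xi^T\Xi)\circ(F^TF)\big]\Gamma^T\lesssim(\Lambda^2/N)I .
$$
In the same way $\mathbb ER_j^TR_j\lesssim(L^2/N)I$. Therefore
$$
\Big\|\sum\mathbb EX_jX_j^T\Big\|\lesssim\|F\|^2\Lambda^2/N\lesssim\theta^2,\qquad
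\Big\|\sum\mathbb EX_j^TX_j\Big\|\lesssim\|\Gamma\|^2L^2/N\lesssim\theta^2 .
$$
Theorem 2.1(1) finishes the proof. ∎

### 5.2 `Extract`

**Lemma 5.4.** Let $(u,x,y)$ and $(u',x',y')$ be real or polynomial triples certified on the same blocks. Put $t=\langle u',x\rangle$. Then
$$
t^2=t+O(\theta),\qquad\langle u,x'\rangle=t+O(\theta),\qquad t(u-u')=O(\theta).
$$

*Proof.* Write $\approx$ for equality up to $O(\theta)$. Let $\alpha=\langle\beta(u),y'\rangle$ and $\alpha'=\langle\beta(u'),y\rangle$.

Evaluating $\mathcal R(y,y',\cdot)=\mathcal R(y',y,\cdot)$ with the two certificates gives
$$
\alpha u\approx\alpha'u'. \tag{4}
$$
Evaluating $\mathcal R(y',y',x)$ with the two certificates gives $t\approx\alpha^2$. Pairing (4) with $x$ then gives $\alpha\approx\alpha'\alpha^2$. So $e=\alpha\alpha'$ satisfies $\alpha e\approx\alpha$ and $e^2\approx e$.

The map $\beta$ is homogeneous of degree $q$, so (4) implies $\alpha^q\beta(u)\approx\alpha'^q\beta(u')$. Pairing with $y'$ gives $\alpha^{q+1}\approx\alpha'^q$. Hence $\alpha^{2q+1}\approx e^q\approx e$, and $\alpha^{2q+2}\approx\alpha$. Now
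$$
\alpha^{2q+2}-\alpha=(\alpha^2-\alpha)(1+\alpha+\dots+\alpha^{2q}).
$$
The last factor is at least $1/2$ on the real line, so its square minus $1/4$ is a sum of squares. It follows that $\alpha^2\approx\alpha$, and therefore $t\approx\alpha\approx e$. By symmetry, $\langle u,x'\rangle\approx\alpha'\approx e$. Finally (4) gives $t(u-u')\approx0$. ∎

For real triples, either $t=O(\theta)$, or $t=1+O(\theta)$ and $u=u'+O(\theta)$. So equivalence is symmetric and transitive.

Call a scalar polynomial $t=O(1)$ *Boolean* if $t^2-t=O(\theta)$.

**Lemma 5.5.** Let $t,\alpha,\alpha'$ be Boolean.

(a) $\varphi(t)=t+O(\theta)$ and $\varphi(t)^2=\varphi(t)+O(\theta^k)$.

(b) If $\alpha\alpha'=O(\theta)$, then $\varphi(\alpha)\varphi(\alpha')=O(\theta^k)$.

(c) If $t(\alpha-\alpha')=O(\theta)$, then $\varphi(t)(\varphi(\alpha)-\varphi(\alpha'))=O(\theta^k)$.

*Proof.* The errors in (a) and (b) are divisible by $t(1-t)$, $(t(1-t))^k$ and $(\alpha\alpha')^k$, respectively. For (c), write
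$$
\varphi(\alpha)-\varphi(\alpha')=\varphi(\alpha)(1-\varphi(\alpha'))-\varphi(\alpha')(1-\varphi(\alpha)).
$$
After multiplication by $\varphi(t)$, the first term is divisible by $(t\alpha(1-\alpha'))^k$. Moreover $t\alpha(1-\alpha')=t\alpha'(1-\alpha')+O(\theta)=O(\theta)$. The second term is symmetric. ∎

We record the consequences for indicators. The variable triple $(u^0,x,y)$ is certified on block $0$. So for each real certified triple $j$, the polynomial $t_j=\langle\hat u_j,x\rangle$ is Boolean, and $t_j(u^0-\hat u_j)=O(\theta)$.

If $j$ and $l$ are equivalent, then $\chi_j=\chi_l+O(\theta^k)$, by (c) with $t=1$. Otherwise, pairing the last relation with $\hat x_l$ gives $t_jt_l=O(\theta)$, so $\chi_j\chi_l=O(\theta^k)$. Thus any family of at most $6r$ inequivalent triples satisfies
$$
1=\sum_j\chi_j^2+\Big(1-\sum_j\chi_j\Big)^2+\mathrm{negl}. \tag{5}
$$
In particular, `Extract` returns at most $4r$ entries.

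For a factor $i$, let $\chi_i=\varphi(\langle v_i,x\rangle)$, and put $\chi_\perp=1-\sum_{i\le r}\chi_i$. Then $\chi_\perp=O(1)$ by (5). Also $\chi_\perp\chi_i$ and $\chi_\perp^2-\chi_\perp$ are negligible. Lemma 5.4 on $\mathcal B$ and Lemma 5.5(a) give
$$
\chi_i(u-v_i)=O(\theta),\qquad\chi_\perp\langle v_i,x\rangle=O(\theta),\qquad\chi_\perp\langle z_i^b,u\rangle=O(\theta)\quad(b\in\mathcal B). \tag{6}
$$

*Proof of Theorem 4.1.* Fix a factor $i$ of mass $\mu_i\ge1/2$, and write $\chi=\chi_i$. Let $t=\langle v_i,x\rangle$. In this proof $t_l$ and $\chi^{(l)}$ denote the copies of $t$ and $\chi$ in $\omega_l$. Put $\alpha_l=\langle u,x_l\rangle$.

By Lemma 5.4, the $\alpha_l$ are Boolean, $t(\alpha_l-t_l)=O(\theta)$, and
$$
t_1(\alpha_1-t)=t_1\langle u_1-v_i,x\rangle+O(\theta)=O(\theta).
$$
Lemma 5.5 therefore gives
$$
\chi^{(1)}\varphi(\alpha_1)\varphi(\alpha_2)\varphi(\alpha_3)=\chi^2(\chi^{(1)})^2\chi^{(2)}\chi^{(3)}+O(\theta^k).
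$$

Let $\hat\chi=\chi/\sqrt{\mu_i}$, a unit vector of $\mathcal H$. Multiply the last identity by $f_2(x_2)f_3(x_3)$ and apply $\mu^{\otimes4}$. By Bessel's inequality,
$$
\tau(\hat\chi,\cdot,\cdot)=\mu_i^{5/2}\hat\chi\hat\chi^T+E,\qquad\|E\|_F\lesssim r^3\theta^k .
$$
Bessel's inequality also gives $\|\tau\|_F^2\lesssim r^5$, so $\|\tau\|_F^2\le n^3$. Since $\tau$ is symmetric, it is within $3\|E\|_F$ of $\mu_i^{5/2}\hat\chi^{\otimes3}+\tau'$, where $\tau'$ is its restriction to $\hat\chi^\perp$.

The number $\zeta=\mu_i^{5/2}\langle g,\hat\chi\rangle$ has density at most $3$ and is independent of $\tau'(g,\cdot,\cdot)$. By Markov's inequality, with probability $1-o(1)$ we have $\|\tau'(g,\cdot,\cdot)\|_F^2\le n^4$ and the contracted error is negligible. On this event at most $10^4n^4$ eigenvalues of $\tau'(g,\cdot,\cdot)$ lie outside $[-0.01,0.01]$. So the $n^{-5}$-neighborhood of its spectrum has length at most $0.03$.

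Hence, with probability at least $1/2$, the number $\zeta$ avoids that neighborhood. By eigenvector perturbation, the computed basis then contains $f=\pm\hat\chi+\mathrm{negl}$. This happens in one of the $d$ trials w.h.p.

By (6), we have $\chi^3(u-v_i)=O(\theta)\chi^2$, and $\chi^3=\chi^2+\mathrm{negl}$. So averaging against $\hat\chi^2$ allows $u$ to be replaced by $v_i$, and $\beta(u)$ by $\beta_i$, at a cost of $O(\theta)$. After this replacement, the conditions of Definition 4.1 are convex in $(x,y)$. Testing them against fixed unit vectors shows that $\mu(\hat\chi^2\cdot(u^0,x,y))$ is certified, with first entry $v_i^0+O(\theta)$. The same holds with $f$ in place of $\hat\chi$.

This candidate is equivalent to factor $i$ and has mass $\mu_i+\mathrm{negl}>1/3$. So its class is returned. ∎

### 5.3 The dual certificate

For blocks $e\ne e'$ and a matrix $\Gamma$ supported on other blocks, define
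$$
\mathcal S(\alpha,\alpha',h)=\sum_j\langle y_j^e,\alpha\rangle\langle y_j^{e'},\alpha'\rangle\langle\gamma_j,h\rangle,\qquad S_\Gamma^{ee'}(u)=\mathcal S(\beta^e(u),\beta^{e'}(u),u).
$$
The second expression is a form of degree $p$. In the next two lemmas we condition on everything except blocks $e,e'$, and $\Gamma$ is fixed.

**Lemma 5.6.** Let $[\![\Gamma]\!]\lesssim1$. W.h.p. the following holds. If $\kappa\ge\sqrt\theta$, $h=O(1)$, and $\langle\gamma_j,h\rangle=O(\kappa)$ for all $j$, then
$$
\pm\mathcal S(\alpha,\alpha',h)\lesssim\kappa(\|\alpha\|^2+\|\alpha'\|^2).
$$

*Proof.* Since $y_j=H^T\xi_j$ and $\|H\|\lesssim1$, we may replace each $y_j$ by $\xi_j$. Put $s_j=\langle\xi_j^{e'},\alpha'\rangle$, $w_j=\langle\gamma_j,h\rangle$ and $P=\sum_js_j^2w_j^2$.

We have $P=\langle\alpha',\zeta\rangle$ for $\zeta=\sum_j(s_jw_j)w_j\xi_j^{e'}$. Apply Lemma 5.3 in block $e'$, with $F=I$ and the polynomial vector $(s_jw_j)_j$. It gives
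$$
\|\zeta\|^2\lesssim\sum_js_j^2w_j^4+\theta P\lesssim\kappa^2P.
$$
Write this as $\|\zeta\|^2\le bP$ with $b\lesssim\kappa^2$. Then $2P\le b\|\alpha'\|^2+\|\zeta\|^2/b\le b\|\alpha'\|^2+P$. So $P\lesssim\kappa^2\|\alpha'\|^2$.

Next, $\mathcal S=\langle\alpha,\zeta'\rangle$ for $\zeta'=\sum_js_jw_j\xi_j^e$. Lemma 5.3 in block $e$, with $F=\Xi^{e'}$, gives $\|\zeta'\|^2\lesssim P+\theta\|\alpha'\|^2\lesssim\kappa^2\|\alpha'\|^2$. Finally, $\pm2\mathcal S\le\kappa\|\alpha\|^2+\|\zeta'\|^2/\kappa$. ∎

**Lemma 5.7.** Let $\Delta=\operatorname{diag}(\langle\gamma_j,v_j\rangle)$. W.h.p. the matrix with columns $\nabla S_\Gamma^{ee'}(v_i)$ equals
$$
\Gamma+q(Z^e+Z^{e'})\Delta+E,\qquad[\![E]\!]\lesssim\theta[\![\Gamma]\!].
$$

*Proof.* Normalize $[\![\Gamma]\!]=1$, and let $W=\Gamma^TV$. The gradient matrix is
$$
\Gamma(U^e\circ U^{e'})+\mathcal D_e\big(Y^e(U^{e'}\circ W)\big)+\mathcal D_{e'}\big(Y^{e'}(U^e\circ W)\big).
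$$
The diagonal parts of the three entrywise products give the main terms, with error $O(d^{-1/2})$ in $[\![\cdot]\!]$.

The rows and columns of $W$ have norm $\lesssim\Lambda$, and those of $U^e$ have norm $\lesssim L$. So by Lemma 5.2 all three off-diagonal parts have spectral norm $\lesssim\theta$.

The off-diagonal columns of $U^e\circ U^{e'}$ have norm $\lesssim L/\sqrt N$. After multiplication by $\Gamma$, the columns have norm $\lesssim\theta$ and the spectral norm is $\lesssim\Lambda\theta$.

The off-diagonal columns of $U^{e'}\circ W$ have norm $\lesssim\Lambda/\sqrt N$. After multiplication by $Y^e$, the columns have norm $\lesssim\theta$ and the spectral norm is $\lesssim L\theta$. By Lemma 5.1(c), applying $\mathcal D_e$ gives a matrix with $[\![\cdot]\!]\lesssim\theta$. The third term is symmetric. ∎

**Lemma 5.8.** Let $\mathcal B=\{0\}\cup\mathcal G$ and $b\in\mathcal B$. Let $\Gamma$ be supported on block $b$, determined by randomness outside $\mathcal G\setminus\{b\}$, and satisfy $[\![\Gamma]\!]\lesssim1$. W.h.p. there is a form $S$ of degree $p$ on $\mathcal B$, with $|S|\lesssim1$ on the unit ball, such that:

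(a) $\nabla S(v_i)=\gamma_i+O(\theta^k)$ for all $i$.

(b) If $\max_j\|\gamma_j\|\lesssim\lambda$, then for $h=O(1)$,
$$
\pm\big(S(v_i+h)-S(v_i)-\langle\nabla S(v_i),h\rangle\big)\lesssim\lambda\|h\|^2 .
$$

(c) If $\chi_\perp\langle\gamma_j,u\rangle=O(\theta)$ for all $j$, then $\chi_\perp S(u)=O(\sqrt\theta)$.

*Proof.* Take four unused blocks $e_1,\dots,e_4\in\mathcal G\setminus\{b\}$, and put
$$
\Gamma'=\Gamma-\tfrac1p\big(\Gamma+q(Z^{e_1}+Z^{e_2})\Delta\big).
$$
This matrix is independent of $e_3,e_4$, and $[\![\Gamma']\!]\lesssim[\![\Gamma]\!]$. Since $p=2q+1$, we have $\langle\gamma_j',v_j\rangle=O(\theta[\![\Gamma]\!])$. By Lemma 5.7, the form
$$
\tfrac1pS_\Gamma^{e_1e_2}+S_{\Gamma'}^{e_3e_4}
$$
has gradient matrix $\Gamma-\Gamma_1$, where $[\![\Gamma_1]\!]\lesssim\theta[\![\Gamma]\!]$.

The residual $\Gamma_1$ is supported on the blocks used so far and is independent of the unused ones. Repeat the construction on $\Gamma_1$ with four new blocks, and continue for $k$ stages in all. The sum $S$ of the resulting $2k$ forms satisfies (a).

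Lemma 5.6 applies to each of these forms. With $\kappa=1$ it gives the bound on the unit ball. After the first stage, all columns have norm $O(\theta)$. In the first stage, $\gamma_j'$ is a bounded combination of $\gamma_j$, $\|\gamma_j\|z_j^{e_1}$ and $\|\gamma_j\|z_j^{e_2}$. So, using (6), every one of the $2k$ matrices inherits the hypothesis of (b) or (c). It is therefore enough to treat one form.

For (c), apply Lemma 5.6 to $\mathcal S(\beta^e(u),\beta^{e'}(u),\chi_\perp u)$ with $\kappa=\sqrt\theta$.

For (b), Lemma 5.6 holds with $\kappa=\lambda$ for every bounded third argument. In particular, $\mathcal S$ has norm $\lesssim\lambda$ as a real trilinear form. The increment $\alpha=\beta(v_i+h)-\beta(v_i)$ is a bounded linear image of tensor products that each contain $h$. So $\|\alpha\|^2\lesssim\|h\|^2$. Each product in $\alpha-D\beta(v_i)h$ contains $h$ at least twice. So for fixed $w$,
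$$
\pm\langle w,\alpha-D\beta(v_i)h\rangle\lesssim\|w\|\|h\|^2.
$$

Now expand $\mathcal S$ in the increments of its three arguments. The terms with one increment give the gradient, up to $O(\lambda)\|h\|^2$. The terms with two increments are fixed bilinear forms of norm $\lesssim\lambda$. The term with three increments is bounded by Lemma 5.6. ∎

### 5.4 `Refine`

*Proof of Theorem 4.2.* Index each true entry by its factor. For an unrepresented factor $i$, put $\psi_i=0$ and regard $i$ as lying in no $J_b$.

**The centers.** For a true entry $i$, the set $\mathcal C_i^b$ contains $(z_i^0,y_i^0,v_i^b)$. Conversely, let $(x,y,\hat v)\in\mathcal C_i^b$. Block $b$ of $\mathcal R(y,y_i^0,\cdot)$ equals $\hat v+O(\theta)$ by (3). It also equals $v_i^b+O(\theta)$, by the certificate of factor $i$. Hence $\hat v_i^b=v_i^b+O(\theta)$.

Giving weight $1$ to the true entries and $0$ to the false ones is feasible in step 1. So the computed weights satisfy $\sum_j(1-w_j)\le m+1/10$, and at most $2m$ entries lie outside $J_b$.

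Call a factor *good* if it lies in every $J_b$. All but $O(m)$ factors are good. The output of step 1 for block $b$ does not depend on $\mathcal G\setminus\{b\}$.

**The ellipsoid method.** Let $\mu^*$ be the sum of the point masses at $(v_i,z_i^0,y_i^0)$. Consider all measures obtained by spreading each of these masses over a ball of radius $2^{-d}$. Their moment vectors form a convex set that contains a ball of radius $2^{-\mathrm{poly}(d)}$ in the hyperplane $\mu(1)=r$.

These measures satisfy the explicit constraints. They also satisfy every mass constraint, because a certified triple is equivalent to at most one factor. The axioms bound all moments by $\mathrm{poly}(d)$, which provides the starting ellipsoid. So after polynomially many steps some such measure has been cut off [13], and only a cost cut can do this. The returned $\mu$ therefore satisfies
$$
\mu(\Psi)\le\mu^*(\Psi)+\eta=\sum_i\psi_i(v_i)+\mathrm{negl}. \tag{7}
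$$

Put $\mu_i=\mu(\chi_i^2)$ and $\mu_\perp=\mu(\chi_\perp^2)$. Theorem 4.1 and (5) give
$$
\mu_i\le1+2\eta,\qquad\mu_\perp=\sum_i(1-\mu_i)+\mathrm{negl}. \tag{8}
$$
By (5), the false entries of either the old or the new list have total mass at most $\mu_\perp+\mathrm{negl}$.

**The certificate.** Define
$$
\gamma_i=\nabla\psi_i(v_i)+\lambda\,\mathbf 1[i\notin J_0]\,z_i^0 .
$$
This is $\lambda\tilde x_i$ or $\lambda z_i^0$, plus a vector of norm $O(\theta)$.

The part of $\Gamma$ in block $b$ does not depend on $\mathcal G\setminus\{b\}$. By the spectral constraints in step 1, it has $[\![\cdot]\!]\lesssim1$. Lemma 5.4 gives $\langle\tilde x_i,u\rangle=\langle v_i,x\rangle+O(\theta)$, so (6) verifies the hypothesis of Lemma 5.8(c).

Apply Lemma 5.8 to each block of $\Gamma$, and let $S$ be the sum of the resulting forms. By Euler's identity,
$$
\sigma_i:=S(v_i)-\psi_i(v_i)=\lambda/p+O(\theta).
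$$
By polarization, the symmetric tensor of $S$ has Frobenius norm $\lesssim\sqrt n$. The moment constraint thus gives $\mu(S)=\sum_iS(v_i)+\mathrm{negl}$. Together with (7),
$$
\mu(\Psi-S)\le-\sum_i\sigma_i+\mathrm{negl}. \tag{9}
$$

**A matching lower bound.** We use the following rule. Let $\chi$ be an indicator or $\chi_\perp$. If $f=O(1)$ and $\chi f=O(b)$, then
$$
|\mu(\chi^2f)|\lesssim b\,\mu(\chi^2)+\mathrm{negl},
$$
because $\chi^2f=\chi^2\cdot\chi f+\mathrm{negl}$.

For a false entry $j\in J_0$ we have $\chi_j(\langle\tilde x_j,u\rangle-1)=O(\theta)$. The other terms of $\psi_j$ are squares. So the false entries contribute at least $-O(\lambda\theta)\mu_\perp-\mathrm{negl}$ to $\mu(\Psi)$. By (5) and Lemma 5.8(c),
$$
\mu(\Psi-S)\ge\sum_i\mu\big(\chi_i^2(\psi_i-S)\big)-O(\sqrt\theta)\mu_\perp-\mathrm{negl}. \tag{10}
$$

Put $h=u-v_i$. By Lemma 5.8(a) and (b),
$$
\psi_i-S\ge-\sigma_i+\sum_{b:\,i\in J_b}\|h^b\|^2-\lambda\mathbf 1[i\notin J_0]\langle z_i^0,h\rangle-O(\lambda)\|h\|^2-\mathrm{negl}.
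$$
For a good factor, the right side is at least $-\sigma_i+\|h\|^2/2-\mathrm{negl}$. For any other factor we use $\chi_ih=O(\theta)$: its term in (10) is at least $-\sigma_i\mu_i-O(\lambda\theta)$. Comparing (9) and (10) yields
$$
\sum_i\sigma_i(1-\mu_i)+\frac12\sum_{i\text{ good}}\mu\big(\chi_i^2\|u-v_i\|^2\big)\lesssim\lambda\theta m+\sqrt\theta\,\mu_\perp+\mathrm{negl}.
$$

By (8), the first sum is at least $\lambda\mu_\perp/(2p)-\mathrm{negl}$. Since $\sqrt\theta/\lambda=d^{-\delta/4}$, it absorbs the term $\sqrt\theta\,\mu_\perp$. We conclude that
$$
\lambda\mu_\perp+\sum_{i\text{ good}}\mu\big(\chi_i^2\|u-v_i\|^2\big)\lesssim\lambda\theta m+\mathrm{negl}. \tag{11}
$$

**The new list.** By Theorem 4.1, every unrepresented factor has $\mu_i<1/2$. By (8) there are at most $2\mu_\perp+\mathrm{negl}$ of them. Every false entry has mass at least $1/3$, so there are at most $3\mu_\perp+\mathrm{negl}$ of those. Now (11) bounds the new defect by $O(\theta m)+\mathrm{negl}$.

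If $m=0$, then all factors are good and the right side of (11) is negligible. So $\mu_i=1+\mathrm{negl}$, and Cauchy–Schwarz gives $\mu(\chi_i^2u)=v_i+O(n^{-20})$. ∎

### 5.5 `Factorize`

*Proof of Theorem 4.3.* We may assume $\delta<1/2$. Each call to `Refine` uses a group that earlier calls have not read. The defect starts at $r$, and each call multiplies it by at most $d^{-0.9\delta}$, up to a negligible term. It is an integer, so after $\lceil p/\delta\rceil$ calls it is zero. The last call then returns $\hat V$ with $\|\hat V-V\|_F\le n^{-19}$ on its set of blocks $\mathcal B$.

**Conditioning.** Let $\Phi(V)=\sum_iv_i^{\otimes p}$ on $\mathcal B$, and let $\mathcal J$ be its derivative at the true $V$. For a form $S$, identified with its symmetric tensor,
$$
\langle S,\mathcal JX\rangle=\sum_i\langle\nabla S(v_i),x_i\rangle .
$$
Apply Lemma 5.8(a) to every matrix $\Gamma$ with a single entry equal to $1$ and all other entries zero. It follows that each entry of $X$ is at most $O(\sqrt n)\|\mathcal JX\|_F+\mathrm{negl}\,\|X\|_F$. Hence $\sigma_{\min}(\mathcal J)\ge n^{-2}$.

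Taking $x_i=w_ie$ for a fixed unit vector $e$ gives
$$
\Big\|\sum_iw_iv_i^{\otimes(p-1)}\Big\|_F\ge\frac{\|w\|}{pn^2}. \tag{12}
$$
The $v_i$ are images of the $a_i$ under a common contraction. So (12) also proves the last assertion of the theorem.

**Precision.** Let $\hat{\mathcal J}$ be the derivative at $\hat V$, and let $\tilde\Phi$ be the input tensor in the whitened coordinates of $\mathcal B$. Starting at $X=\hat V$, iterate
$$
X\leftarrow X+\hat{\mathcal J}^\dagger(\tilde\Phi-\Phi(X)).
$$
Near $V$, the derivative of $\Phi$ is $O(1)$-Lipschitz in Frobenius norm. So within distance $n^{-19}$ of $V$, each step halves the error and adds $O(n^2)\|\tilde{\mathcal T}-\mathcal T\|_F$. For large $C_1$ the iterates stay in this neighborhood, and a constant times $\log(n/\epsilon)$ steps suffice.

Now whiten and restrict only $p-1$ modes of $\mathcal T$. This gives $\sum_iv_i^{\otimes(p-1)}\otimes a_i$. By (12), least squares recovers the $a_i$ with a polynomial loss in accuracy.

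**Inexact input.** Every constraint above has inverse polynomial slack. So the analysis is unchanged if each input entry is rounded to a grid of mesh $n^{-C_0}$, for a large constant $C_0$. Rounding acts on each entry separately, and so preserves all the independence statements. We define $v_i$, $\beta$ and $H$ from the matrices that `Whiten` actually computes. These are within constant factors of the exact ones and still depend only on their own blocks. Eigenvectors, square roots and the programs in step 1 of `Refine` are computed to exponentially small error in polynomial time.

Finally, suppose the input error is below $n^{-C_0-3}$. Under a random shift of the grid, the noisy and exact inputs have the same rounding with probability at least $1-1/n$. Thus steps 1 and 2 of `Factorize` behave as they do on the exact input, even if the error depends on the factors. ∎

## 6 Applications

In a *$p$-view mixture*, a hidden state $i\in[r]$ is drawn with probability $\pi_i$. Then $p$ conditionally independent vectors $o_1,\dots,o_p\in\mathbb R^{d'}$ are drawn, each with mean $b_i$. We assume that $d\le d'\le\mathrm{poly}(d)$ and $\|o_l\|\le\mathrm{poly}(d)$.

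**Corollary 6.1.** Let $p$, $\delta$ and $c$ be as in Theorem 4.3, and let $r\le d^{p/2-\delta}$. Suppose the weights are fixed, with $d^{-c/4}\le r\pi_i\le d^{c/4}$. Suppose also that, for a known scale $1\le s\le\mathrm{poly}(d)$, the first $d$ coordinates of the vectors $sb_i$ are $d^{-c/2}$-smoothed. The other coordinates may be arbitrary.

Then one pass over $\mathrm{poly}(d/\epsilon)$ samples suffices to recover all $b_i$ and $\pi_i$ to accuracy $\epsilon$, with probability $0.99$ and in time $\mathrm{poly}(d/\epsilon)$. The pass keeps at most $2d^{p-1}d'$ counters.

*Proof.* Put $W=d^{c/4}/r$, $\nu_i=(\pi_i/W)^{1/p}$ and $a_i=\nu_isb_i$. Then $\nu_i\in[d^{-c/2},1]$, so the first $d$ coordinates of the $a_i$ are $d^{-c}$-smoothed. Moreover
$$
\frac{s^p}W\,\mathbb E[o_1\otimes\dots\otimes o_p]=\sum_ia_i^{\otimes p},\qquad
\frac{s^{p-1}}W\,\mathbb E[o_1\otimes\dots\otimes o_{p-1}]=\sum_i\nu_ia_i^{\otimes(p-1)}.
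$$
Maintain the empirical versions of both tensors, with the first $p-1$ views restricted to the first $d$ coordinates. By Chebyshev's inequality, polynomially many samples give any required inverse polynomial accuracy.

Theorem 4.3 recovers the first $d$ coordinates of each $a_i$. By its last assertion, least squares then recovers the remaining coordinates and the $\nu_i$. Output $\pi_i=W\nu_i^p$ and $b_i=a_i/(\nu_is)$. ∎

**Streaming Single Topic Model.** Let $o_l$ be the indicator vector of the $l$-th word of a document, so that $b_i$ is the word distribution of topic $i$. Take $s$ of order $\sqrt d$. The corollary applies when some $d$ known words have probabilities of order $1/d$, and these probabilities are independently perturbed in each topic by a relative amount of order $d^{-c/2}$. The remaining words can absorb the normalization. No anchor words are needed, and the topics may overlap almost entirely. For example, documents of five words suffice for $d^{2.5-\delta}$ topics.

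## 7 Conclusion

For every odd $p$, the moments of orders $p-1$ and $p$ determine $d^{p/2-\delta}$ smoothed factors in polynomial time. Together with the known algorithms for even orders, this attains the exponent $p/2$ at every order, matching the low-degree threshold for random factors.

Three questions remain. The first is whether $\rho$ can be an arbitrary inverse polynomial, or whether very small perturbations bring back the barrier seen for generic tensors [16]. The second is whether $\mathcal M$ can be dropped at every order; we use it only in `Whiten`. The third concerns the running time, whose exponent is a large function of $p$ and $\delta$. A spectral algorithm in the style of [10] would be needed for practical use.
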